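# Moments and Entrainment of Periodically Fed Open Mass-action Kinetics Chemical Reaction Networks and Their Kron Reductions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kron reduction preserves the zero-moment of connected, reversible, open chemical reaction networks (CRN) with linearly independent complexes. We ask whether these networks, which are globally stable for every constant inflow, also have a well-defined steady-state response to a periodic inflow. They need not, even when they are bimolecular, detailed-balanced and fed at a single complex. Given any nonconstant positive continuous periodic inflow and any smooth vector field pointing into a box, we construct such a network whose period map has a locally attracting invariant manifold on which it is an Euler step of an arbitrarily close vector field. An arbitrarily weak modulation of one inflow can therefore produce multistability and chaos in a suitable network. The moment at a sinusoidal generator always exists up to an amplitude that depends only on the complexes, but it can fail to exist on any prescribed range of amplitudes. Finally, Kron reduction of one complex can turn a globally entraining network into a chaotic one with the same zero-moment.

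**Index Terms.** Moment matching, entrainment, Kron reduction, mass-action kinetics, detailed balance.

## I. Introduction

Reduced kinetic models are often validated at steady state and then used under inflows that vary in time. In the formulation of [2], an open mass-action CRN with scalar inflow $u$ is described by

$$
\Sigma:\quad \dot x=-Z(L+R)\,\mathrm{Exp}(Z^T\mathrm{Ln}\,x)+ZD_{\rm in}u,\qquad y=C\,\mathrm{Exp}(Z^T\mathrm{Ln}\,x). \tag{1}
$$

Here $x\in\mathbb R^n_{>0}$ contains the concentrations, and the columns of $Z\in\mathbb Z_{\ge0}^{n\times c}$ are the complexes. The matrix $L$ is the weighted Laplacian of the reactions, $R$ is the diagonal matrix of outflow constants, and $D_{\rm in}\geq 0$ distributes the inflow.

Following [3], Prawira Negara, Burohman and Jayawardhana [1] reduce (1) by taking a Schur complement of $L+R$. They prove that the reduced model matches the zero-moment, in the sense of Astolfi [4], when $Z$ has full column rank and the reaction graph is undirected and connected. Moments are defined in [4] for general signal generators, and [1] treats the constant ones. Before asking whether the other moments can be matched, one should ask whether these networks have them, and whether they describe the long-term response.

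There is reason to expect so. For every constant inflow these networks are complex-balanced and globally stable [5], [6]. It is known that contraction guarantees entrainment to periodic inputs [7] and that convergent systems have global frequency response functions [8]. It is also known that stability alone does not imply entrainment. Sontag's example, reproduced in [7], is stable for constant inputs and chaotic for a sinusoid. Subharmonics and chaos occur in forced biomolecular models [9], and a globally exponentially stable counterexample is given in [10]. These examples do not concern detailed-balanced mass-action networks.

Mass-action networks can approximate arbitrary dynamics when detailed balance is not required [11]. Periodic driving can imitate nonequilibrium steady states of a linear master equation when its energies and barriers are modulated [12]. Volume oscillations can sustain more templates than equilibrium allows in a reversible autocatalytic network [13]. We know of no earlier result on which dynamics one prescribed periodic inflow can induce in a detailed-balanced network of deficiency zero.

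In this paper we establish four properties.

1. The moment at a sinusoid exists, and is locally attracting, up to an amplitude that depends only on $Z$ (Proposition 3.2).
2. For each nonconstant periodic inflow, bimolecular detailed-balanced networks in the class of [1] realize any inward-pointing vector field on a box. The realization is approximate, runs on a slow time scale and takes place on a locally attracting manifold (Theorem 4.2). This is the main result.
3. On any prescribed range of amplitudes, some network of this kind has no moment. A two-species network of higher molecularity already has none on the amplitudes up to $0.9$ (Theorem 5.2 and Example 2.1).
4. Kron reduction can both destroy and create global entrainment (Theorem 6.1).

Section II collects the preliminaries. Sections III to VI prove these properties in order, and Section VII concludes.

## II. Preliminaries

### A. Open CRN and Kron reduction

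Put $K=L+R$. We call (1) *regular* if $Z$ has full column rank and the reaction graph, including the zero complex $\emptyset$, is strongly connected. This covers the networks of [1, Section IV-A] that have a scalar inflow and an outflow.

In a regular network $K$ is invertible and $q=K^{-1}D_{\rm in}$ is positive. For constant $u>0$, the positive equilibria solve $\mathrm{Exp}(Z^T\mathrm{Ln}\,x)=qu$ and are complex-balanced. Each class $(x_0+\mathrm{im}\,Z)\cap\mathbb R^n_{>0}$ contains exactly one of them [5]. It attracts the whole class because there is a single linkage class [6].

A *tree network* is a network (1) in which

- $Z$ is square and invertible;
- all reactions are reversible and their graph is a tree;
- there is one inflow and one outflow, both at the same complex.

A tree network is regular. For each constant inflow it has a unique positive equilibrium, which is detailed-balanced and attracts $\mathbb R^n_{>0}$. A network is *bimolecular* if every complex has at most two molecules.

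Partition the complexes into retained ones (index 1) and removed, unmeasured ones (index 2). The Kron reduction of [1] is the network (1) with data

$$
\hat Z=Z_1,\quad \hat K=K_{11}-K_{12}K_{22}^{-1}K_{21},\quad \hat D_{\rm in}=D_{{\rm in},1}-K_{12}K_{22}^{-1}D_{{\rm in},2},\quad \hat C=C_1 .
$$

Equivalently, the monomials of the removed complexes are eliminated by setting the net flux into each of them to zero. The zero-moment $CK^{-1}D_{\rm in}$ is unchanged [1].

### B. Moments and entrainment

A *periodic inflow* is a continuous, positive, $T$-periodic function $u$. We write $\langle\cdot\rangle$ for the mean over a period and scale $D_{\rm in}$ so that $\langle u\rangle=1$. The *period map* $\Pi$ sends $x(0)$ to $x(T)$. A network with invertible $Z$ *entrains* to $u$ if one $T$-periodic solution attracts all positive solutions.

The zero-moment still determines the mean output. Indeed, multiply (1) by a left inverse of $Z$ and integrate. This shows that along every bounded solution of a regular network, the time average of $y$ tends to $CK^{-1}D_{\rm in}$. The mean output therefore reveals none of the phenomena below.

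After a change of time unit, sinusoidal inflows are generated by

$$
\dot w_1=w_2,\quad \dot w_2=-w_1,\quad u=1+w_1,\qquad w\in\Omega_a=\{|w|\le a\},\quad a<1 . \tag{2}
$$

We say that $\Sigma$ *has a moment on* $\Omega_a$ if there is a continuous map $\pi:\Omega_a\to\mathbb R^n_{>0}$ such that $\pi(w(t))$ solves (1) along every solution of (2). The moment is the output map composed with $\pi$. Every positive $C^1$ solution of the invariance equation in [1], [4] is such a map.

**Example 2.1.** Consider the tree network

$$
\emptyset\rightleftharpoons X+P\rightleftharpoons 5X+6P .
$$

Write its concentrations as $X$ and $\delta P$, where $\delta>0$. Choose the rate constants so that the two net rates are $\delta(u-XP)$ and $\delta^2(XP-\beta X^5P^6)$, with $\beta>0$. In terms of $s=X-\delta P$,

$$
\dot s=\delta^2(\beta X^5P^6-XP),\qquad \dot P=u-XP+5\delta(XP-\beta X^5P^6). \tag{3}
$$

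For $u=1$, all positive solutions converge to $(X,P)=(\beta,1/\beta)$. We return to this example in Section V.

### C. Persistence of attracting manifolds

We use the following special case of the persistence theorem for normally hyperbolic manifolds.

**Proposition 2.2** ([15, Theorem 4.1]). *Let $\Pi_\delta$ be a smooth family of local diffeomorphisms defined near a smooth compact manifold $\mathcal M_0$ without boundary. Suppose that every point of $\mathcal M_0$ is fixed by $\Pi_0$, and that the eigenvalues of $D\Pi_0$ on the normal spaces lie in the open unit disc. Fix $r\ge1$. For small $\delta$, the map $\Pi_\delta$ has an invariant $C^r$ manifold $\mathcal M_\delta$, which tends to $\mathcal M_0$ in $C^r$ as $\delta\to0$. There are $c_0>0$ and $\lambda\in(0,1)$ such that*

$$
\mathrm{dist}(\Pi_\delta^k x,\mathcal M_\delta)\le c_0\lambda^k\,\mathrm{dist}(x,\mathcal M_\delta)
$$

*for all $k\geq0$ and all $x$ near $\mathcal M_\delta$.*

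## III. Moments at Small Amplitudes

For fixed rate constants, local existence of the moment follows from center manifold theory [4]. We need a version that is uniform in the rate constants.

Let $x^*$ be the equilibrium of a regular network for $u=1$ in a given class. Put

$$
x_j=x_j^*(1+v_j),\quad \Delta=\mathrm{diag}(x^*),\quad \tilde K=K\,\mathrm{diag}(q),\quad \psi(v)=\mathrm{Exp}(Z^T\mathrm{Ln}(\mathbf 1+v)).
$$

We call the entries of $\psi$ the *activities* of the complexes. Since $\tilde K\mathbf 1=D_{\rm in}$, equation (1) is the case $d=0$, $e=u-1$ of

$$
\Delta\dot v=-Z\tilde K\big(\psi(v+d(t))-(1+e(t))\mathbf 1\big),\qquad v\in\mathcal S:=\Delta^{-1}\mathrm{im}\,Z . \tag{4}
$$

The shift $d$ will be used in Section VI. Let $A=\Delta^{-1}Z\tilde KZ^T$ and $g(t)=e^{-tA}\Delta^{-1}Z\tilde K$.

**Lemma 3.1.** *The restriction of $-A$ to $\mathcal S$ is Hurwitz, and $\int_0^\infty\|g(t)\|\,dt\le\Gamma$ for a constant $\Gamma$ that depends only on $Z$.*

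*Proof.* The equilibrium fluxes form a circulation on the graph that includes $\emptyset$. Decompose it into simple directed cycles $\gamma$ with weights $\lambda_\gamma\ge0$. With the convention $z_\emptyset=z'_\emptyset=0$, we have

$$
z^H\tilde Kz'=\sum_\gamma\lambda_\gamma E_\gamma(z,z'),\qquad E_\gamma(z,z')=\sum_{(i\to j)\in\gamma}(\bar z_i-\bar z_j)z'_i .
$$

Moreover, $\mathrm{Re}\,E_\gamma(z,z)=\frac12\sum_{(i\to j)\in\gamma}|z_i-z_j|^2$. By connectedness, $\tilde K+\tilde K^T$ is positive definite. As $Z^T$ is injective on $\mathcal S$, the form $v^T\Delta v$ is a strict Lyapunov function for $-A$ on $\mathcal S$.

We next bound the Laplace transform $\hat g$ on the imaginary axis, adapting Stewart's argument for scaled projections [16]. By symmetry and continuity it suffices to consider frequencies $\omega>0$. Suppose that no bound depending only on $Z$ exists. Then there are sequences of data $(\Delta,\tilde K,\omega)$, unit vectors $v^k\to v$ and vectors $p^k\to0$ such that

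$$
\mathrm i\omega\Delta v^k+Z\tilde Kz^k=0,\qquad z^k=Z^Tv^k-p^k\to z:=Z^Tv .
$$

Multiplication by $v^H$ gives

$$
\sum_j\omega x_j^*\,(\mathrm i\,\bar v_jv^k_j)+\sum_\gamma\lambda_\gamma E_\gamma(z,z^k)=0 . \tag{5}
$$

The terms with $v_j=0$ vanish, and so do those with $z$ constant on $\gamma$. There are finitely many possible cycles. The remaining factors $\mathrm i\,\bar v_jv_j^k$ and $E_\gamma(z,z^k)$ thus converge to finitely many points on the positive imaginary axis or in the open right half-plane. After a small fixed clockwise rotation, all these factors have positive real part for large $k$. Their coefficients are nonnegative, and those of the first kind are positive. Since $v\ne0$, this contradicts (5).

Finally, the $L^1$ norm of the impulse response of a stable, strictly proper system of order at most $n$ is at most $2n$ times its $\mathcal H_\infty$ norm [17, Chapter 4]. $\square$

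**Proposition 3.2.** *There is $a_0>0$, depending only on $Z$, with the following property. If $d$ and $e$ are continuous and $T$-periodic with $|d|,|e|\le a_0$, then (4) has a $T$-periodic solution that attracts every solution satisfying $|v(t_0)|\le a_0$ at some time $t_0$. Every regular network with complexes $Z$ has a moment on $\Omega_{a_0}$.*

*Proof.* Put $\nu(v,t)=\psi(v+d)-(1+e)\mathbf 1-Z^Tv$. Then

$$
v(t)=e^{-(t-t_0)A}v(t_0)-\int_{t_0}^tg(t-t')\,\nu(v(t'),t')\,dt' . \tag{6}
$$

Since $e^{-tA}=I-\int_0^tg(t')Z^Tdt'$, we have $\|e^{-tA}\|\le1+\Gamma\|Z\|$.

Choose $\rho\in(0,1/4]$ such that $\|D\psi(v)-Z^T\|\le1/(2\Gamma)$ for $|v|\le2\rho$. If $a_0\le\rho$, then $\nu$ has Lipschitz constant at most $1/(2\Gamma)$ on $|v|\le\rho$. Also $|\nu(0,t)|\le c_1a_0$, where $c_1$ depends only on $Z$. Take $a_0$ so small that $(1+\Gamma\|Z\|+\Gamma c_1)a_0<\rho/2$. By (6), a solution with $|v(t_0)|\le a_0$ never reaches $|v|=\rho$.

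The map

$$
v\mapsto-\int_0^\infty g(t')\,\nu(v(\cdot-t'),\cdot-t')\,dt'
$$

is a contraction of the continuous $T$-periodic $\mathcal S$-valued functions bounded by $\rho$. Its fixed point $\bar v$ solves (4). Subtracting (6) for $v$ and $\bar v$ gives $\limsup|v-\bar v|\le\frac12\limsup|v-\bar v|$, so $v-\bar v\to0$.

The fixed point depends continuously on $e$ and commutes with time shifts. Its value at $t=0$, for $d=0$ and $e(t)=w_1\cos t+w_2\sin t$, therefore defines $\pi(w)$. $\square$

## IV. Realization of Arbitrary Dynamics

We now fix a nonconstant periodic inflow $u$ and let the network vary. Also fix integers $m,r\ge1$ and a compact box $\mathcal B\subset\mathbb R^m_{>0}$ with nonempty interior.

The strategy of realizing a prescribed vector field on an invariant manifold is known from the work of Poláčik [14]. The obstacle here is that every activity has time average one along bounded solutions, so mean activities cannot transmit information. We use the sizes of their oscillations instead. These can be controlled by slowly varying species $X_1,\dots,X_m$.

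### A. Cascades

A *cascade* is a finite list of *stages* $l=1,\dots,N$. Stage $l$ has a species $P_l$, a time constant $\tau_l>0$, a *source* $\sigma(l)$ and a *partner* $Q_l$. The partner is one of the following:

- absent, in which case we write $Q_l=1$;
- one of the species $X_i$;
- the species $P_j$ of a free stage $j<l$.

A stage is *free* if its partner is not one of the $X_i$. The first stage has $\sigma(1)=0$, $Q_1=1$ and $\tau_1=1$. All others have $1\le\sigma(l)<l$.

Freezing $X$ at a value $s\in\mathbb R^m_{>0}$, we associate with the cascade the equations

$$
\tau_l\dot P_l=\psi_{\sigma(l)}-\psi_l,\qquad \psi_l=Q_lP_l,\qquad \psi_0=u . \tag{7}
$$

Given the earlier stages, each equation is scalar and linear. For positive periodic $\psi$ and $Q$, the unique periodic solution of $\tau\dot P=\psi-QP$ is

$$
\mathcal F_\tau(\psi,Q)(t)=\int_0^\infty\psi(t-\tau z)\exp\Big(-\int_0^zQ(t-\tau z')\,dz'\Big)dz . \tag{8}
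$$

Hence (7) has a unique $T$-periodic solution $p(t,s)$, which is positive and smooth in $s$. We call $p_l$ the *response* of stage $l$.

Let $\mathcal X$ be the Banach algebra of continuous $T$-periodic functions with values in $C^r(\mathcal B)$, and let $\mathcal X_+$ be the open subset of strictly positive functions.

**Proposition 4.1.** *Every positive function $H\in C^r(\mathcal B)$ is a limit in $\mathcal X$ of responses of free stages of cascades.*

*Proof.* Let $\mathcal Q$ be the closure in $\mathcal X_+$ of the set of these responses. Let $\mathcal V$ be the closure in $\mathcal X_+$ of the periodic activities $\psi_l$, $l\ge1$, of all cascades.

*Step 1: appending a stage.* The integrand in (8) has $\mathcal X$-norm at most $c_2(1+z)^re^{-z\min Q}$. The constant $c_2$ is independent of $\tau$ and locally uniform in $(\psi,Q)$. Thus $\mathcal F_\tau$ is continuous on $\mathcal X_+^2$. Dominated convergence also gives the following limits in $\mathcal X$:

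$$
\lim_{\tau\to0}\mathcal F_\tau(\psi,Q)=\frac{\psi}{Q},\qquad \lim_{\tau\to\infty}\mathcal F_\tau(1,Q)=\frac1{\langle Q\rangle}. \tag{9}
$$

For the second limit we used that the inner integral in (8) equals $z\langle Q\rangle+O(1/\tau)$.

Two cascades can be merged by identifying their first stages, and a further stage can then be appended. By continuity, for every $\psi\in\mathcal V$,

$$
\begin{aligned}
\mathcal F_\tau(\psi,Q)&\in\mathcal Q &&\text{if } Q\in\mathcal Q\cup\{1\},\\
Q\,\mathcal F_\tau(\psi,Q)&\in\mathcal V &&\text{if } Q\in\mathcal Q\cup\{1,s_1,\dots,s_m\}.
\end{aligned} \tag{10}
$$

*Step 2: slow filters.* If $Q$ does not depend on time, then $Q\,\mathcal F_\tau(\psi_1,Q)=V_{Q/\tau}$, where

$$
V_\kappa(t)=\frac{\kappa}{1-e^{-\kappa T}}\int_0^Te^{-\kappa t'}\psi_1(t-t')\,dt'
$$

is the periodic solution of $\dot V=\kappa(\psi_1-V)$. It is analytic in $\kappa$ near zero, with $V_0=1$ and $\langle V_\kappa\rangle=1$. Therefore $V_\kappa=1+\kappa I+O(\kappa^2)$, where $I$ is the primitive of $\psi_1-1$ with mean zero. It follows that

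$$
\lim_{\tau\to\infty}\tau^2\log\langle V_{Q/\tau}^2\rangle=\langle I^2\rangle\,Q^2\quad\text{in }C^r(\mathcal B). \tag{11}
$$

Since $u=\psi_1+\dot\psi_1$ is nonconstant, $\langle I^2\rangle>0$. Taking $Q=1$ and letting $\tau\to\infty$ in (10) also shows that $1\in\mathcal V\cap\mathcal Q$.

*Step 3: products and means.* Let $\psi\in\mathcal V$ and $Q\in\mathcal Q$. By (9) and (10),

$$
\psi/Q\in\mathcal Q,\qquad Q/\langle Q\rangle\in\mathcal V . \tag{12}
$$

With $\psi=1$, the first rule shows that $\mathcal Q$ is closed under reciprocals. Hence it is closed under multiplication and division by elements of $\mathcal V$. Let $\mathcal L$ be the closure in $\mathcal X$ of the additive group generated by $\log\mathcal V$. We have shown that

$$
\exp\mathcal L\subset\mathcal Q . \tag{13}
$$

If $V\in\mathcal V$, then $V^2\in\mathcal Q$, and so $V^2/\langle V^2\rangle\in\mathcal V$ by (12). Consequently $\log\langle V^2\rangle\in\mathcal L$.

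*Step 4: density.* Apply the last statement to $V=V_{Q/\tau}$ and multiply by the integer $\lfloor\lambda\tau^2/\langle I^2\rangle\rfloor$, where $\lambda\in\mathbb R$. Letting $\tau\to\infty$ and using (11), we obtain

$$
\lambda Q^2\in\mathcal L\quad\text{for all }\lambda\in\mathbb R\text{ and all time-independent }Q\in\mathcal Q\cup\{s_1,\dots,s_m\}. \tag{14}
$$

In particular, $\frac12\sum_i\alpha_is_i^2\in\mathcal L$ for all $\alpha\in\mathbb R^m$. By (13) its exponential belongs to $\mathcal Q$. A second application of (14) gives $\lambda\exp(\sum_i\alpha_is_i^2)\in\mathcal L$.

Thus $\mathcal L$ contains the closed linear span of these exponentials. Differentiation in $\alpha$ shows that the span contains all polynomials in $s_1^2,\dots,s_m^2$. They are dense in $C^r(\mathcal B)$, because squaring the coordinates maps $\mathcal B$ diffeomorphically onto a box. Hence $\log H\in\mathcal L$, and $H\in\mathcal Q$ by (13). $\square$

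### B. From cascades to open CRN

In (7), no stage acts back on its source or its partner, whereas a chemical reaction does. We make this effect small by placing successive stages at smaller and smaller concentrations.

Let $u_k$ be the Fourier coefficients of $u$, put $\omega=2\pi/T$, and define

$$
\chi(\xi)=\sum_{k\ne0}\frac{|u_k|^2}{(1+k^2\omega^2)^2}\,\frac{\xi^2}{\xi^2+k^2\omega^2},\qquad \xi>0 .
$$

This function is strictly increasing and depends only on $u$.

**Theorem 4.2.** *Let $u$ be a nonconstant periodic inflow, let $f\in C^r(\mathcal B,\mathbb R^m)$ point strictly inward on every face of $\mathcal B$, and let $\varepsilon>0$. There are a bimolecular tree network, linear coordinates $(s,P)\in\mathbb R^m\times\mathbb R^{n-m}$ on its state space, and a $C^r$ graph $\mathcal M=\{(s,\mu(s)):s\in\mathcal B\}$ of positive states with the following properties.*

1. *The period map sends $\mathcal M$ into itself and acts on it by*
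$$
s\mapsto s+\theta\tilde f(s),\qquad 0<\theta<\varepsilon,\qquad \|\tilde f-f\|_{C^r(\mathcal B)}<\varepsilon .
$$
2. *Orbits that start sufficiently close to $\mathcal M$ with $s\in\mathcal B$ remain over $\mathcal B$. Their distance from $\mathcal M$ decays exponentially, as in Proposition 2.2.*
3. *The output is a multiple of the concentration of a species that forms a complex by itself. For the solution starting at $(s,\mu(s))$, the variance of $y$ over $[0,T]$ differs from $\chi(s_1)$ by less than $\varepsilon$.*

*Proof.* We may decrease $\varepsilon$ during the proof.

*Step 1: the cascade.* Choose $\eta>0$ so that the functions $H_i=(1-\eta f_i)/s_i$ are positive on $\mathcal B$. By Proposition 4.1 and merging, there is a cascade with free stages $o(1),\dots,o(m)$ whose responses approximate $H_1,\dots,H_m$. We choose it so that

$$
h_i(s):=1-s_i\langle p_{o(i)}(\cdot,s)\rangle\quad\text{satisfies}\quad\|\eta^{-1}h-f\|_{C^r}<\varepsilon/2 . \tag{15}
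$$

Append two stages with time constant one. The first has source $1$ and partner $X_1$. The second has the first as its source and has no partner. Let $N$ be the total number of stages, and take $y=P_N$. By Parseval's identity, the variance of $p_N(\cdot,s)$ is $\chi(s_1)$.

*Step 2: the network.* The species are $P_1,\dots,P_N,X_1,\dots,X_m$. For $l\le N$, complex $l$ consists of $P_l$ and its partner, if there is one. Complex $N+i$ is $X_i+P_{o(i)}$, and we put $\sigma(N+i)=1$. Complex $0$ is $\emptyset$. Join each complex $l\ge1$ to complex $\sigma(l)$ by a reversible reaction.

List the species of the free stages first, in their order, then the $X_i$, and then the remaining species. Each complex consists of its own species and at most one earlier species in this list. Thus $Z$ is triangular with unit diagonal, and we have a bimolecular tree network.

For $\delta>0$, write the concentrations as $\tau_l\delta^lP_l$ and $X_i$. Choose the positive rate constants so that the net rate from complex $\sigma(l)$ to complex $l$ is

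$$
\varphi_l=\delta^l(\psi_{\sigma(l)}-\psi_l)\quad(l\le N),\qquad \varphi_{N+i}=\delta^{N+1}(P_1-X_iP_{o(i)}).
$$

Here $\psi_0=u$ and $\psi_l=Q_lP_l$, now with $X$ varying. These are mass-action rates, with inflow $\delta u$ and outflow $\delta P_1$.

The net flux into complex $l$ is $J_l=\varphi_l-\sum_{j:\sigma(j)=l}\varphi_j$. The species $P_l$ occurs in complex $l$ and otherwise only in complexes of larger index. Therefore $\tau_l\delta^l\dot P_l=\varphi_l+O(\delta^{l+1})$.

If $Q_l=X_i$, then $P_l$ occurs in no other complex, so $\tau_l\delta^l\dot P_l=J_l$ exactly. Also $\dot X_i=\varphi_{N+i}+\sum_{l:Q_l=X_i}J_l$. In the coordinates

$$
s_i=X_i-\sum_{l:Q_l=X_i}\tau_l\delta^lP_l ,
$$

the network thus becomes

$$
\dot s_i=\delta^{N+1}\big(P_1-s_iP_{o(i)}+O(\delta)\big),\qquad
\tau_l\dot P_l=(\psi_{\sigma(l)}-\psi_l)\big|_{X=s}+O(\delta). \tag{16}
$$

Each $O(\delta)$ term is $\delta$ times a polynomial in $(s,P,\delta)$. Hence the period map $\Pi_\delta$ is smooth in $(s,P,\delta)$, including at $\delta=0$.

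*Step 3: the invariant manifold.* Place $\mathcal B$ in a large flat torus. Choose a smooth map $\zeta$ from the torus to $\mathbb R^m_{>0}$ that is the identity near $\mathcal B$, and replace $s$ by $\zeta(s)$ on the right-hand sides of (16).

For $\delta=0$, the graph $P=p(0,\zeta(s))$ is a compact manifold of fixed points. The derivative of $\Pi_0$ in the $P$-directions is triangular, with diagonal entries $\exp(-T\langle Q_l\rangle/\tau_l)\in(0,1)$. Proposition 2.2 gives an attracting invariant graph $P=\mu_\delta(s)$ that converges to this one in $C^r$.

Let $F_\delta(s,P)$ be the mean over $[0,T]$ of the brackets in the first equation of (16), along the solution starting at $(s,P)$. This function is smooth in $(s,P,\delta)$. Since $\langle p_1\rangle=1$, we have $F_0(s,p(0,s))=h(s)$ on $\mathcal B$. On the invariant graph, the period map is $s\mapsto s+\theta\tilde f(s)$ with

$$
\theta=\eta T\delta^{N+1},\qquad \tilde f(s)=\eta^{-1}F_\delta(s,\mu_\delta(s)).
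$$

As $\delta\to0$, $\tilde f$ tends to $\eta^{-1}h$ in $C^r(\mathcal B)$. The estimates in 1) now follow from (15).

For small $\varepsilon$ and $\delta$, this map sends $\mathcal B$ into its interior, because $f$ points strictly inward. By compactness, points over $\mathcal B$ that are close to the graph are also mapped over $\mathcal B$. During a period their $s$-coordinates move by $O(\delta^{N+1})$, so they stay where $\zeta$ is the identity. These trajectories are therefore positive solutions of the unmodified network. This proves 1) and 2) with $\mu=\mu_\delta|_{\mathcal B}$.

Finally, along solutions starting on $\mathcal M$, $P_N$ converges to $p_N$ as $\delta\to0$, uniformly on $[0,T]\times\mathcal B$. This proves 3). $\square$

**Corollary 4.3.** *Let $u$ be any nonconstant periodic inflow. Each of the following occurs in some bimolecular tree network fed by $u$.*

1. *There are at least $k$ exponentially stable $T$-periodic solutions with pairwise different outputs, for any prescribed $k$.*
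2. *For a nonempty open set of initial states, the output converges to no $T$-periodic function.*
3. *With $m=3$, there are a disc in $\mathcal B$ and disjoint compact subsets $S_0,S_1$ of it with the following property. For every binary sequence $(b_j)_{j\ge0}$, there is a solution for which the polygon through $s(0),s(T),s(2T),\dots$ crosses the disc successively in $S_{b_0},S_{b_1},\dots$.*

*Proof.* We apply Theorem 4.2 with $r=1$ and small $\varepsilon$.

For 1), take $m=1$ and let $f$ have $k$ zeros with negative derivative. They persist as fixed points on $\mathcal M$ with multiplier $1+\theta\tilde f'\in(0,1)$. The other multipliers lie in the open unit disc. The output variances differ because $\chi$ is strictly increasing.

For 2), take $m=2$. Let $f$ point into a circular annulus along its boundary and have positive angular velocity on it. Orbits that start near $\mathcal M$ over the annulus circle it forever. Hence the variances of $y$ over successive periods do not converge.

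For 3), let $S=[-1,1]^2$ have coordinates $(z',z'')$. Take a Smale horseshoe map $\Phi$ with two disjoint vertical strips $S_0,S_1\subset S$. Each strip is mapped into $\{|z''|<1\}$, and its vertical sides are mapped into different components of $\{|z'|>1\}$. We can choose $\Phi$ to be the end of a compactly supported smooth isotopy of the plane that starts at the identity. Suspending the isotopy gives a vector field on a solid torus inside $\mathcal B$, with angular velocity one and return map $\Phi$. Extend it to an inward-pointing field $f$ on $\mathcal B$.

The polygons of orbits on $\mathcal M$ are Euler polygons of $\tilde f$. During a turn that starts in $S$, their angle increases strictly. Their successive crossings $z_j$ depend continuously on the initial point, and $z_{j+1}=\Phi(z_j)+o(1)$ as $\varepsilon\to0$, uniformly for $z_j\in S$.

Suppose that $z_j$ traces a path in $S$ between its vertical sides as the initial point ranges over a compact interval. Some subpath crosses $S_{b_j}$. Along that subpath, $z_{j+1}$ stays in $\{|z''|<1\}$ and joins the two components of $\{|z'|>1\}$. A further subpath therefore crosses $S$. Starting from a horizontal segment across $S$, we obtain nested compact intervals. Any point in their intersection has the required itinerary. $\square$

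**Remark 4.4.** The inflow may be $1+a\sin t$ with $a>0$ as small as we like. The network depends on $u$, $f$ and $\varepsilon$. Its concentrations are widely separated, we give no bound on its size, and the attraction to $\mathcal M$ is local.

## V. Nonexistence of Moments

Corollary 4.3 shows that one periodic solution need not describe the long-term response. We now show that the map $\pi$ itself may fail to exist.

Let $u=1+a\sin t$ with $0\le a\le a_*<1$. Consider either (3), or (16) with $m=1$. At $\delta=0$, the $P$-equations have a unique periodic solution $p(t,s,a)$. Let $h(s,a)$ be the mean, along this solution, of the bracket in the equation for $\dot s$. Let $s_e$ be the limit as $\delta\to0$ of the $s$-coordinate of the equilibrium for $a=0$. Thus $s_e=\beta$ in (3) and $s_e=1$ in (16).

**Lemma 5.1.** *Let $0<\xi_0<s_e<\xi_1<\xi_2$ and $0<a_1<a_*$. Suppose that $h$ has no zero on the four segments*

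$$
\{\xi_0\}\times[0,a_*],\quad \{\xi_1\}\times[0,a_1],\quad \{\xi_2\}\times[a_1,a_*],\quad [\xi_0,\xi_2]\times\{a_*\}.
$$

*Then, for small $\delta$, the network has no moment on $\Omega_{a_*}$.*

*Proof.* A moment gives a continuous curve $(s(a),P(a))=\pi(0,a)$ of fixed points of the period maps, starting at the equilibrium.

Fix a thin compact tube around the graph $P=p(0,s,a)$ over $[\xi_0,\xi_2]\times[0,a_*]$. By compactness and the uniqueness of $p$, the fixed points in the tube satisfy $P-p(0,s,a)=o(1)$ uniformly as $\delta\to0$. Their increment in $s$ is zero, so they also satisfy $h(s,a)=o(1)$.

For small $\delta$, the curve therefore stays in the tube as long as $s(a)\in[\xi_0,\xi_2]$, and $(s(a),a)$ avoids the four segments. The first two segments confine $s(a)$ to $(\xi_0,\xi_1)$ for $a\le a_1$. The first and third confine it to $(\xi_0,\xi_2)$ afterwards. Then $(s(a_*),a_*)$ lies on the fourth segment, a contradiction. $\square$

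**Theorem 5.2.** *For every $a_*\in(0,1)$ there is a bimolecular tree network that has no moment on $\Omega_{a_*}$.*

*Proof.* Take $(\xi_0,\xi_1,\xi_2)=(\frac12,2,3)$ and $a_1=a_*/2$. Choose a continuous function $H:[\frac12,3]\times[0,a_*]\to[\frac14,1]$ that equals $1$ on $\{a=0\}$ and on the second segment, and equals $\frac14$ on the third and fourth segments. This is possible because these two closed sets are disjoint. Then $|1-sH|\ge\frac14$ on all four segments.

Repeat the proof of Proposition 4.1 in the supremum norm, treating $a$ as a second parameter. Steps 1 to 3 are unchanged, except that now $\langle I^2\rangle=a^2/4$. Using the integers $\lfloor4\lambda\tau^2\rfloor$ in Step 4, we obtain $\lambda a^2Q^2\in\mathcal L$ in place of (14).

Apply this first to $Q=1$ and $Q=s$, and then to the resulting exponentials. This gives

$$
\lambda a^2\exp(\alpha a^2+\alpha'a^2s^2)\in\mathcal L\qquad\text{for all }\lambda,\alpha,\alpha'\in\mathbb R .
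$$

Thus $\mathcal L$ contains $a^2$ times every polynomial in $a^2$ and $a^2s^2$. These functions form an algebra that separates the points with $a>0$ and has no common zero among those points. By the Stone–Weierstrass theorem, $\mathcal L$ contains every continuous function of $(s,a)$ that vanishes at $a=0$. In particular it contains $\log H$.

Hence some free response approximates $H$ uniformly to within $1/24$. For the corresponding network (16), we have $|h|\ge\frac18$ on the four segments, and Lemma 5.1 applies. $\square$

There are finitely many bimolecular matrices $Z$ of each size. By Proposition 3.2, the number of species in Theorem 5.2 must therefore tend to infinity as $a_*\to0$. For larger amplitudes and higher molecularity, two species suffice.

**Example 2.1 (continued).** In (3) with $\delta=0$, the activity $sp$ is a sinusoid with mean one and amplitude $as/\sqrt{1+s^2}$. Averaging its sixth power gives $h=\beta\Psi-1$, where

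$$
\Psi(s,a)=\frac1s\Big(1+\frac{15}2z+\frac{45}8z^2+\frac5{16}z^3\Big),\qquad z=\frac{a^2s^2}{1+s^2}.
$$

The function $\Psi$ is strictly increasing in $a$ and satisfies $\Psi\ge1/s$. Put $a_1=\sqrt{0.8}$ and $a_*=0.9$. Direct substitution gives

$$
\Psi(\tfrac12,a_1)=4.69056<4.92=\Psi(1,a_1).
$$

Hence $\Psi(\cdot,a_1)$ attains its minimum over $(0,1]$ at some $\xi_1<1$. We can choose $\beta$ with

$$
\Psi(\xi_1,a_1)<\frac1\beta<\min\Big\{\Psi(1,a_1),\ \min_{0<s\le1}\Psi(s,a_*)\Big\}.
$$

Then $\beta<\xi_1$. With $\xi_0=\beta/2$ and $\xi_2=1$, the function $h$ is negative on the second segment of Lemma 5.1 and positive on the other three. For small $\delta$, this network has no moment on $\Omega_{0.9}$.

## VI. Kron Reduction and Entrainment

We finally show that zero-moment matching does not transfer entrainment in either direction.

**Theorem 6.1.** *Let $u$ be a nonconstant periodic inflow, and let $\Sigma$ be any network constructed in Theorem 4.2. There are a bimolecular tree network $\Sigma^+$ and a linear two-species network $\Sigma^-$ such that*

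1. *$\Sigma$ is the Kron reduction of $\Sigma^+$ by one unmeasured single-species complex, and $\Sigma^-$ is a Kron reduction of $\Sigma$;*
2. *both $\Sigma^+$ and $\Sigma^-$ entrain to $u$.*

*The three networks have the same zero-moment, and $\Sigma$ can have any of the behaviors in Corollary 4.3.*

*Proof.* To obtain $\Sigma^-$, retain only the complexes $P_1$ and $P_N$. The result is a stable linear system, so it entrains.

To obtain $\Sigma^+$, replace $\emptyset\rightleftharpoons P_1$ by $\emptyset\rightleftharpoons W\rightleftharpoons P_1$. Write the concentration of the new species as $MW$, with $M$ large, and let the two net rates be $2\delta(u-W)$ and $2\delta(W-P_1)$. Kron reduction substitutes $W=(u+P_1)/2$ and restores the rate $\delta(u-P_1)$. This proves 1), and the zero-moments agree by [1].

It remains to prove that $\Sigma^+$ entrains for large $M$. In the notation of Section III we have $\mathbf 1+v=(W,P,X)$. Consider the free energy of [5] and its dissipation,

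$$
G=\sum_jx_j^*\big((1+v_j)\log(1+v_j)-v_j\big),\qquad
\mathcal D=\sum_{\{i,j\}}k_{ij}(\psi_i-\psi_j)\log\frac{\psi_i}{\psi_j}.
$$

The second sum runs over the edges of the tree, $k_{ij}$ is the equilibrium flux of the edge, and $\emptyset$ is given activity one. The function $\mathcal D(v)$ does not depend on $M$. Along solutions,

$$
\dot G=-\mathcal D+2\delta(u-1)\log W\le2\delta(u-W)\log W .
$$

The last expression is bounded above, so positive solutions exist for all time. From

$$
M\dot W=2\delta(u+P_1-2W), \tag{17}
$$

every positive solution eventually satisfies $W\ge w_0:=\frac14\min u$. We consider only such times.

Let $U(t)=\int_0^t(u-1)\,dt'$, which is periodic. The function $\tilde G=G-2\delta U\log W$ is bounded below on $\{W\ge w_0\}$, and

$$
\dot{\tilde G}=-\mathcal D-2\delta U\,\dot W/W .
$$

If $\log(P_1/W)\ge1$, the edge between $W$ and $P_1$ gives $\mathcal D\ge2\delta w_0(P_1/W-1)$. Together with (17), this shows that $|2\delta U\dot W/W|\le c_3(1+\mathcal D)/M$, with $c_3$ independent of $M$ and of the solution. For $M\ge2c_3$ we obtain $\dot{\tilde G}\le-\mathcal D/2+c_3/M$. Since $\tilde G$ is bounded below,

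$$
\liminf_{t\to\infty}\mathcal D\le2c_3/M .
$$

If $\mathcal D\to0$, then all activities tend to one, as we see by following the tree outward from $\emptyset$. Since $Z$ is invertible, $v\to0$ as well.

Let $a_0$ be the constant of Proposition 3.2 for the complexes of $\Sigma^+$. It does not depend on $M$. For large $M$, every positive solution therefore satisfies $|v(t_0)|\le a_0/2$ at some time $t_0$.

Finally, let $d(t)$ have $W$-component $2\delta U(t)/M$ and all other components zero. Then $\Delta\dot d=Z\tilde K\mathbf 1(u-1)$, so $v-d$ solves (4) with $e=0$. For large $M$ we have $|d|\le a_0/2$. By Proposition 3.2, all positive solutions converge to the same $T$-periodic solution. $\square$

## VII. Conclusions

We have studied periodic inflows for the open CRN on which Kron reduction is known to match the zero-moment. Their moments exist up to an amplitude determined by the complexes alone, but no amplitude works for all bimolecular networks. Under any one nonconstant periodic inflow, detailed-balanced bimolecular networks on trees approximately realize every inward-pointing vector field on a box, on a locally attracting manifold and a slow time scale. Kron reduction can introduce or remove this behavior while preserving the zero-moment and the mean output. Entrainment must therefore be verified separately for a nonlinear network and for its Kron reduction. We leave open how many species a bimolecular network needs in order to lose entrainment at a given amplitude.

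## References

[1] M. A. Prawira Negara, A. M. Burohman and B. Jayawardhana, "Kron-based model-order reduction of open mass-action kinetics chemical reaction networks," arXiv:2203.16135, 2022.

[2] A. J. van der Schaft, S. Rao and B. Jayawardhana, "A network dynamics approach to chemical reaction networks," *Int. J. Control*, vol. 89, 2016.

[3] S. Rao, A. van der Schaft, K. van Eunen, B. M. Bakker and B. Jayawardhana, "A model reduction method for biochemical reaction networks," *BMC Syst. Biol.*, vol. 8, art. 52, 2014.

[4] A. Astolfi, "Model reduction by moment matching for linear and nonlinear systems," *IEEE Trans. Autom. Control*, vol. 55, 2010.

[5] F. Horn and R. Jackson, "General mass action kinetics," *Arch. Rational Mech. Anal.*, vol. 47, 1972.

[6] D. F. Anderson, "A proof of the global attractor conjecture in the single linkage class case," *SIAM J. Appl. Math.*, vol. 71, 2011.

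[7] G. Russo, M. di Bernardo and E. D. Sontag, "Global entrainment of transcriptional systems to periodic inputs," *PLoS Comput. Biol.*, vol. 6, 2010; arXiv:0907.0017.

[8] A. Pavlov, N. van de Wouw and H. Nijmeijer, "Frequency response functions for nonlinear convergent systems," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[9] E. V. Nikolaev, S. J. Rahi and E. D. Sontag, "Subharmonics and chaos in simple periodically forced biomolecular models," *Biophys. J.*, vol. 114, 2018.

[10] A. Duvall and E. Sontag, "Global exponential stability (and contraction of an unforced system) does not imply entrainment to periodic inputs," arXiv:2310.03241, 2023.

[11] A. Dack, B. Qureshi, T. E. Ouldridge and T. Plesa, "Recurrent neural chemical reaction networks that approximate arbitrary dynamics," preprint, 2024.

[12] O. Raz, Y. Subaşı and C. Jarzynski, "Mimicking nonequilibrium steady states with time-periodic driving," *Phys. Rev. X*, vol. 6, 2016.

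[13] "Volume oscillations sustain more replicating templates than any equilibrium in a reversible autocatalytic network," arXiv:2612.35522, 2026.

[14] P. Poláčik, "Complicated dynamics in scalar semilinear parabolic equations in higher space dimension," *J. Differential Equations*, vol. 89, 1991.

[15] M. W. Hirsch, C. C. Pugh and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583. Springer, 1977.

[16] G. W. Stewart, "On scaled projections and pseudoinverses," *Linear Algebra Appl.*, vol. 112, 1989.

[17] K. Zhou, J. C. Doyle and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.
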